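\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{claim}{Claim}

\newcommand{\Src}{\mathcal{S}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\N}{\mathbb{N}}
\renewcommand{\phi}{\varphi}
\newcommand{\cn}{\operatorname{Cn}}
\newcommand{\mods}{\operatorname{mod}}
\newcommand{\thy}{\operatorname{Th}}
\newcommand{\argmin}{\operatorname{argmin}}
\newcommand{\tuple}[1]{\langle #1\rangle}
\newcommand{\vote}{\mathsf{vote}}
\newcommand{\post}[2]{\par\smallskip\noindent\textbf{#1}\quad\textsl{#2}\par\smallskip}

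\title{What's the Score? On Representing Multi-source Belief Change}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sources of unknown expertise send us reports about several cases. To decide
what to believe, we may condition a fixed plausibility order on the reports or,
more generally, add up integer scores that the reports assign to each world.
Singleton and Booth characterised the conditioning operators that are
\emph{elementary}, meaning that the sets of worlds they select are definable,
and left the score-based operators open. Working under their basic postulates,
we show that one further postulate characterises the elementary score-based
operators. The result allows us to prescribe which reports carry weight, and
conditioning is the case where none do. When reports from the reliable source
act only as constraints, we also obtain a characterisation without
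elementariness. Finally, we prove that two simpler forms of postulate cannot
characterise the elementary score-based operators.
\end{abstract}

\section{Introduction}

A water company monitors a number of wells. A cheap field kit has been used
seven times on one of them: five readings say that the water is contaminated,
and two say that it is clean. Once we have seen two conflicting readings, we
know that the kit cannot be relied on to tell the difference, and the other
five readings exclude no further possibility. It would still be reasonable to
side with the majority until a laboratory result arrives.

Suppose also that two of the wells draw on the same aquifer. We have no opinion
about either well, but we expect them to be in the same condition. A laboratory
result for the first should then change what we believe about the second.

Both situations fit the framework of \citet{sb}, in which an operator turns a
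sequence of reports into knowledge and beliefs about several cases and about
the expertise of the sources. Neither is covered by their main representation
theorem. That theorem concerns \emph{conditioning} operators, which use a fixed
plausibility order, and it requires the selected sets of worlds to be
\emph{elementary}, i.e.\ definable in the language. Such an operator cannot
count readings. Nor can it begin with the expectation that two wells agree
while having no opinion on either, since formulas describe one case at a time.

To let reports affect plausibility, Singleton and Booth introduced the larger
class of \emph{score-based} operators. They list its characterisation as their
first open problem. There are several obstacles to solving it. An operator
reveals only its most plausible worlds, and need not treat worlds symmetrically.
The set of possible worlds changes with the input. Moreover, a single finite
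table of natural numbers has to account for infinitely many inputs.

Our postulate, \emph{Balance}, concerns what happens when we replace the most
plausible explanations of several inputs by other possible explanations. It
says that a bounded change in the total evidence assigned to each world can make
only boundedly many of the explanations worse.

\paragraph{Contribution.}
All results assume the basic postulates of \citet{sb}. First, we show that
\emph{Balance} characterises the elementary score-based operators
(Theorem~\ref{thm:main}). The theorem has a parameter $T$, the set of report
types that may carry weight, and $T=\emptyset$ gives back the characterisation
of elementary conditioning. Second, we drop elementariness whenever $T$ contains
no report type of the reliable source (Theorem~\ref{thm:stable}). This covers
every conditioning operator whose set of possible worlds never grows as reports
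arrive. For arbitrary score-based operators we get a characterisation which
quantifies over the sets of worlds that give rise to the beliefs
(Theorem~\ref{thm:general}). Third, we show that \emph{Balance} cannot in general
be replaced by postulates of $\forall\exists$ form, or by postulates about a
fixed number of sequences and their concatenations.

\paragraph{Paper outline.}
Sections~\ref{sec:framework} and~\ref{sec:problem} recall the setting and the
known result. Section~\ref{sec:balance} states the new postulate and the
representation theorem, and Section~\ref{sec:nonelem} treats non-elementary
operators. The two impossibility results are in Section~\ref{sec:limits}.
Section~\ref{sec:related} compares our work with the literature, and
Section~\ref{sec:conclusion} concludes. All proofs are in the appendix.

\section{The Framework}
\label{sec:framework}

The definitions in this section are those of \citet{sb}. Fix a finite set
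$\Src$ of sources, including a \emph{reliable} source $\ast$, a finite non-empty
set $\C$ of cases, and a finite set $\mathcal P$ of propositional variables.

\paragraph{Syntax.}
Let $\mathcal L_0$ be the propositional language over $\mathcal P$. The language
$\mathcal L$ consists of the Boolean combinations of formulas $\phi$,
$E_i(\phi)$ and $S_i(\phi)$, for $\phi\in\mathcal L_0$ and $i\in\Src$. Here
$E_i$ expresses \emph{expertise} and $S_i$ expresses \emph{soundness}.

\paragraph{Semantics.}
Write $\V$ for the set of valuations. A \emph{world} $W$ assigns a valuation
$v_c$ to each case $c$ and a partition $\Pi_i$ of $\V$ to each source $i$, where
the cells of $\Pi_\ast$ are singletons. The set $\W$ of worlds is finite. We put
\begin{align*}
W,c\models\phi &\iff v_c\text{ is a model of }\phi,\\
W,c\models E_i(\phi)&\iff\text{the set of models of $\phi$ is a union of cells
of }\Pi_i,\\
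W,c\models S_i(\phi)&\iff\text{the $\Pi_i$-cell of $v_c$ contains a model of }\phi,
\end{align*}
and interpret the connectives classically. Thus $S_\ast(\phi)$ is equivalent
to $\phi$.

\paragraph{Case-indexed collections.}
A \emph{collection} $G$ assigns a set $G_c\subseteq\mathcal L$ to each case. We
write $\sqsubseteq$ and $\sqcup$ for case-wise inclusion and union. The set
$\mods(G)$ contains the worlds $W$ with $W,c\models\Phi$ for all $c$ and all
$\Phi\in G_c$, and $G$ is \emph{consistent} if this set is non-empty. For
$\Z\subseteq\W$, define the collection $\thy(\Z)$ by
\[
\thy(\Z)_c=\{\Phi\in\mathcal L\mid W,c\models\Phi\text{ for all }W\in\Z\},
\]
and let $\cn(G)=\thy(\mods(G))$. A set $\Z$ is \emph{elementary} if it has the
form $\mods(G)$, or equivalently if $\Z=\mods(\thy(\Z))$. The next lemma
describes the information that $\thy$ loses. It is implicit in the proof of
Proposition~2 of \citet{sb}.

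\begin{lemma}
\label{lem:hull}
$W\in\mods(\thy(\Z))$ if and only if, for each case $c$, some world in $\Z$ has
the same partitions as $W$ and the same valuation at $c$.
\end{lemma}

\section{The Problem}
\label{sec:problem}

A \emph{report} is a triple $\tuple{i,c,\phi}$ with $\phi\in\mathcal L_0$
satisfiable. It is \emph{sound in} $W$ if $W,c\models S_i(\phi)$. An
\emph{operator} maps each finite sequence $\sigma$ of reports to two
collections, the beliefs $B^\sigma$ and the knowledge $K^\sigma$. We write
$\emptyset$ for the empty sequence and $\sigma\cdot\rho$ for concatenation.

\subsection{Basic Postulates}

Let $G^\sigma_c=\{S_i(\phi)\mid\tuple{i,c,\phi}\in\sigma\}$. The \emph{basic
postulates} of \citet{sb} are as follows.

\post{Closure}{$B^\sigma=\cn(B^\sigma)$ and $K^\sigma=\cn(K^\sigma)$}
\post{Containment}{$K^\sigma\sqsubseteq B^\sigma$}
\post{Consistency}{$B^\sigma$ and $K^\sigma$ are consistent provided that, in
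each case, the formulas reported by $\ast$ are jointly satisfiable}
\post{Soundness}{$G^\sigma\sqsubseteq K^\sigma$}
\post{K-bound}{$K^\sigma\sqsubseteq\cn(G^\sigma\sqcup K^\emptyset)$}
\post{Prior-Extension}{$K^\emptyset\sqsubseteq K^\sigma$}
\post{Rearrangement}{Permuting $\sigma$ leaves the output unchanged}
\post{Equivalence}{Replacing the formula in the last report by an equivalent one
leaves the output unchanged}

Suppose these hold, and write $\X_\sigma=\mods(K^\sigma)$ for the
\emph{possible} worlds. We use three immediate consequences. First, by
\emph{Soundness}, \emph{K-bound} and \emph{Prior-Extension},
\begin{equation}
\label{eq:X}
\X_\sigma=\{W\in\X_\emptyset\mid\text{every report in $\sigma$ is sound in }W\}.
\end{equation}
Second, if $\X_\sigma\ne\emptyset$ then the reliable reports in each case are
jointly satisfiable, so $B^\sigma$ is consistent. For the third, say that two
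reports have the same \emph{type} if they have the same source, the same case and
equivalent formulas. The set $\R$ of types is finite. The output for $\sigma$
depends only on its \emph{count vector} in $\N^\R$, which records the number of
reports of each type.

\subsection{Constructions}

\begin{definition}[\citealp{sb}]
\label{def:constructions}
Consider the ways of writing $K^\sigma=\thy(\Z_\sigma)$ and
$B^\sigma=\thy(\Y_\sigma)$, for all $\sigma$, with
$\Y_\sigma\subseteq\Z_\sigma\subseteq\W$.
\begin{enumerate}
\item The operator is a \emph{conditioning operator} if this can be done with
$\Y_\sigma=\min_\le\Z_\sigma$ for a single total preorder $\le$ on $\W$.
\item It is \emph{score-based} if this can be done with
$\Z_\sigma=\{W\mid r_\sigma(W)<\infty\}$ and
$\Y_\sigma=\argmin_{W\in\Z_\sigma}r_\sigma(W)$, where
\[
r_\sigma(W)=r_0(W)+\sum\nolimits_{\tuple{i,c,\phi}\in\sigma}d(W,\tuple{i,c,\phi})
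\]
for functions $r_0$ and $d$ with values in $\N\cup\{\infty\}$. Repeated reports
are counted repeatedly.
\end{enumerate}
In either case it is \emph{elementary} if, in addition, all the sets $\Z_\sigma$
and $\Y_\sigma$ can be taken to be elementary.
\end{definition}

The known representation result uses four more postulates.

\post{Duplicate-removal}{Repeating the last report leaves the output unchanged}
\post{Conditional-consistency}{$B^\sigma$ is consistent whenever $K^\sigma$ is}
\post{Inclusion-vacuity}{$B^{\sigma\cdot\rho}\sqsubseteq\cn(B^\sigma\sqcup
K^\rho)$, and the two sides are equal when $B^\sigma\sqcup K^\rho$ is consistent}
\post{Acyc}{If $K^{\sigma_0}\sqcup B^{\sigma_1},\dots,K^{\sigma_{n-1}}\sqcup
B^{\sigma_n}$ and $K^{\sigma_n}\sqcup B^{\sigma_0}$ are all consistent, then so
is $K^{\sigma_0}\sqcup B^{\sigma_n}$}

\begin{theorem}[{\citealp[Theorem~2]{sb}}]
\label{thm:sb}
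Among operators with the basic postulates, these four postulates characterise
the elementary conditioning operators.
\end{theorem}

We will treat both constructions at once, by specifying which reports are
allowed to do more than exclude worlds.

\begin{definition}
Let $T\subseteq\R$. The functions $r_0,d$ are \emph{$T$-scores} if $d$ takes only
the values $0$ and $\infty$ on reports whose type is outside $T$. An (elementary)
\emph{$T$-score-based} operator is defined as in
Definition~\ref{def:constructions}, using $T$-scores. A conditioning operator is
\emph{monotone} if its sets can be chosen so that
$\Z_{\sigma\cdot\rho}\subseteq\Z_\sigma$ for all $\sigma,\rho$.
\end{definition}

Thus $\R$-score-based means score-based. We speak of \emph{real} scores when
values in $[0,\infty]$ are allowed. Since different sets of worlds can give the
same beliefs, we also need a name for a choice of such sets.

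\begin{definition}
A \emph{presentation} of an operator with the basic postulates is a family $\Y$
of sets $\Y_\sigma\subseteq\X_\sigma$, depending only on the count vector of
$\sigma$, such that $B^\sigma=\thy(\Y_\sigma)$. The \emph{full} presentation is
$\Y_\sigma=\mods(B^\sigma)$. Scores $r_0,d$ \emph{generate} $\Y$ if $d$ depends on
a report only through its type and, for every $\sigma$,
\[
\X_\sigma=\{W\mid r_\sigma(W)<\infty\},\qquad
\Y_\sigma=\argmin_{W\in\X_\sigma}r_\sigma(W).
\]
\end{definition}

In any presentation $\Y_\sigma\neq\emptyset$ whenever $\X_\sigma\ne\emptyset$,
because $B^\sigma$ is then consistent.

\begin{lemma}
\label{lem:normal}
Suppose an operator satisfies the basic postulates.
\begin{enumerate}
\item It is $T$-score-based iff some presentation is generated by $T$-scores. It
is elementary $T$-score-based iff the full presentation is so generated. The
same holds for real scores.
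\item It is $\emptyset$-score-based iff it is a monotone conditioning operator.
It is elementary $\emptyset$-score-based iff it is an elementary conditioning
operator.
\end{enumerate}
\end{lemma}

\begin{example}
\label{ex:vote}
We formalise the field kit. Take a source $i\ne\ast$, a case $c$ and a variable
$p$, and write $a=\tuple{i,c,p}$ and $b=\tuple{i,c,\neg p}$. Call $W$
\emph{positive} if $W,c\models p$, and \emph{negative} otherwise. For a real
$\alpha>0$, define the operator $\vote_\alpha$ by the following real scores.
Positive worlds have prior score $0$, and negative worlds have prior score
$1/2$. An unsound report scores $\infty$. Among sound reports, those of the type
of $a$ score $1$ in negative worlds, and those of the type of $b$ score $\alpha$
in positive worlds. All other scores are $0$.

If $\sigma$ has $n_a$ and $n_b$ reports of these two types, the positive worlds
in $\X_\sigma$ score $\alpha n_b$ and the negative ones score $n_a+1/2$. The
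minimisers are therefore the positive part of $\X_\sigma$, its negative part, or
all of it. Each of these sets is elementary. The basic postulates hold with
$K^\sigma=\cn(G^\sigma)$; for \emph{Consistency}, note that every report from a
source with partition $\{\V\}$ is sound. If $\alpha$ is rational, clearing
denominators shows that $\vote_\alpha$ is elementary score-based. The operator
$\vote_1$ believes $p$ at $c$ after $(a,b)$ and $\neg p$ after $(a,b,b)$, so it
violates \emph{Duplicate-removal}.
\end{example}

\section{Representing Score-based Operators}
\label{sec:balance}

Fix an operator with the basic postulates, a presentation $\Y$, and a set
$T\subseteq\R$. From now on we identify sequences with the same count vector.

\subsection{The Postulate}

A \emph{comparison} is a triple $\kappa=(\sigma,W,W')$ with $W\in\Y_\sigma$ and
$W'\in\X_\sigma$. It is \emph{strict} if $W'\notin\Y_\sigma$. We may read it as
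a proposal to explain $\sigma$ by $W'$ in place of the most plausible world $W$.
In a strict comparison the new explanation is worse.

To keep account of such proposals, let $\chi(\sigma,W)$ be the following vector,
indexed by $\W\times(\{0\}\cup T)$. Its entry at $(W,0)$ is $1$, its entry at
$(W,t)$ is the number of reports of type $t$ in $\sigma$, and its other entries
are $0$. Put
\[
z(\sigma,W,W')=\chi(\sigma,W')-\chi(\sigma,W).
\]

\begin{definition}
The \emph{$T$-imbalance} of a finite list of comparisons
$\kappa_1,\dots,\kappa_k$, with repetitions allowed, is
$\|z(\kappa_1)+\dots+z(\kappa_k)\|_1$.
\end{definition}

The imbalance is $0$ when, after all the replacements, each world explains as
many sequences as before, and as many reports of each type in $T$. The evidence
has then merely been regrouped, and no explanation should have become worse. Our
postulate extends this requirement to lists that are nearly in balance.

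\post{$T$-Balance}{For every $m\in\N$ there is $n\in\N$ such that each list of
comparisons with $T$-imbalance at most $m$ has at most $n$ strict entries}

Taking $m=0$ does exclude strict entries from lists of imbalance $0$, since such
a list can be repeated. We write \emph{Balance} for \emph{$\R$-Balance}. When no
presentation is mentioned, the full one is meant. The postulate then refers only
to the outputs of the operator. Indeed, like \emph{Acyc}, it refers only to
consistency, because $W\in\mods(G)$ iff $G\sqcup\thy(\{W\})$ is consistent.

\begin{example}
For $\vote_1$, let $\sigma=(a,a,b)$ and $\rho=(a,b,b)$. Choose a positive world
$W$ and a negative world $W'$ in $\X_\sigma=\X_\rho$. Then $(\sigma,W,W')$ and
$(\rho,W',W)$ are strict comparisons. A list with $k$ copies of each has
$\emptyset$-imbalance $0$, so \emph{$\emptyset$-Balance} fails. Its
$\R$-imbalance is $4k$, so it poses no threat to \emph{Balance}.
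\end{example}

\subsection{The Characterisation}

\begin{theorem}
\label{thm:main}
Let an operator satisfy the basic postulates, and let $T\subseteq\R$. The
operator is elementary $T$-score-based if and only if it satisfies
\emph{$T$-Balance}. In particular, it is elementary score-based if and only if it
satisfies \emph{Balance}.
\end{theorem}

By Lemma~\ref{lem:normal}, this is the special case of the next result in which
$\Y$ is the full presentation.

\begin{theorem}
\label{thm:general}
Let $\Y$ be a presentation of an operator with the basic postulates, and let
$T\subseteq\R$. The following are equivalent.
\begin{enumerate}
\item $\Y$ is generated by $T$-scores.
\item There is $N$ such that every list of comparisons with $T$-imbalance $m$ has
at most $Nm$ strict entries.
\item $\Y$ satisfies \emph{$T$-Balance}.
\end{enumerate}
Consequently, an operator with the basic postulates is score-based if and only
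if one of its presentations satisfies \emph{Balance}.
\end{theorem}

The proof that (3) implies (1) has three steps. We first show that a list can
be halved at a bounded cost in imbalance, which turns the unspecified bound in
(3) into the linear bound in (2). A separating hyperplane then gives real scores
under which every world that is not minimal misses the minimum by at least $1$.
Finally, we use this gap to reduce the infinitely many constraints on the scores
to finitely many, and hence to obtain integers. Simply rounding the real scores
is not enough, because rounding errors accumulate along long sequences.

At the endpoint $T=\emptyset$, the postulate becomes a condition on
\emph{cycles}, i.e.\ lists of comparisons of the form
$(\sigma_0,W_0,W_1),(\sigma_1,W_1,W_2),\dots,(\sigma_n,W_n,W_0)$.

\begin{proposition}
\label{prop:cycles}
Assume the basic postulates. A presentation satisfies \emph{$\emptyset$-Balance}
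iff no cycle has a strict entry. For the full presentation, this condition
follows from \emph{Inclusion-vacuity} and \emph{Acyc}.
\end{proposition}

Together with Lemma~\ref{lem:normal}, Theorem~\ref{thm:main} thus yields the
substantial direction of Theorem~\ref{thm:sb}, from postulates to construction.
It does so without assuming \emph{Duplicate-removal}.

We can also identify what is needed for the scores to be integers. Real scores
correspond to letting the bound $n$ depend on the comparison being counted.

\post{Weak $T$-Balance}{For every $m\in\N$ and every strict comparison $\kappa$
there is $n\in\N$ such that $\kappa$ occurs at most $n$ times in each list with
$T$-imbalance at most $m$}

\begin{proposition}
\label{prop:real}
A presentation of an operator with the basic postulates is generated by real
$T$-scores if and only if it satisfies \emph{Weak $T$-Balance}.
\end{proposition}

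\section{Non-elementary Operators}
\label{sec:nonelem}

We now return to the two wells.

\begin{example}
\label{ex:wells}
Let $\Src=\{\ast\}$, $\C=\{c_1,c_2\}$ and $\mathcal P=\{p\}$, so that there are
four worlds. Condition on $\Z_\sigma=\mods(G^\sigma)$, using the two-level order
that prefers the worlds with $v_{c_1}=v_{c_2}$. By Lemma~\ref{lem:hull}, all four
worlds are models of $B^\emptyset$. After the report $\tuple{\ast,c_1,p}$,
however, $p$ is believed at $c_2$. This monotone conditioning operator satisfies
the basic postulates and violates \emph{Inclusion-vacuity}.
\end{example}

The last statement of Theorem~\ref{thm:general} applies to such operators, but it
does not say which presentation to test. The example suggests how to find it. A
world in which the wells disagree is a model of the initial beliefs, yet it is
rejected as soon as $\ast$ reports its valuation at $c_1$.

\begin{definition}
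A \emph{confirmation} of $W$ is a possibly empty sequence of reports
$\tuple{\ast,c,\phi}$, each with $W,c\models\phi$. The world $W$ is \emph{stable}
for $\sigma$ if $W\in\mods(B^{\sigma\cdot\tau})$ for every confirmation $\tau$
of~$W$.
\end{definition}

\post{Witness}{If $\Phi\notin B^\sigma_c$, then $W,c\not\models\Phi$ for some
world $W$ that is stable for $\sigma$}

Stable worlds are models of $B^\sigma$. Under the basic postulates,
\emph{Witness} therefore says exactly that the sets of stable worlds form a
presentation. We call it the \emph{stable presentation}. Like the full one, it is
defined from the outputs of the operator alone.

\begin{theorem}
\label{thm:stable}
Let an operator satisfy the basic postulates, and suppose $T$ contains no type
with source $\ast$. The operator is $T$-score-based if and only if it satisfies
\emph{Witness} and its stable presentation satisfies \emph{$T$-Balance}.

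In particular, it is a monotone conditioning operator if and only if it satisfies
\emph{Witness} and no cycle in its stable presentation has a strict entry.
\end{theorem}

The assumption on $T$ means that a reliable report eliminates the worlds where it
is false and does not reorder the others. In the second statement the total
preorder is arbitrary, so it may correlate the cases in any way.

\section{Impossibility Results}
\label{sec:limits}

\emph{Balance} is more complicated than the usual postulates of belief change in
two respects. It asks for one bound that works for infinitely many lists, and
those lists may involve arbitrarily many sequences. We consider the two features
in turn.

Call a property of operators \emph{finitely verifiable} if, whenever an operator
has it, there is a finite set of sequences such that every operator with the
same outputs on that set has it too. Consider a postulate of the form ``for all
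\dots\ there exists \dots\ such that \dots'', whose quantifiers range over
countable sets, and whose final condition inspects the outputs on finitely many
specified sequences. Such a postulate is a countable conjunction of finitely
verifiable properties. This includes all the postulates of
Section~\ref{sec:problem}, and also majority postulates, which say that some
number of repetitions of one sequence will override another.

\begin{proposition}
\label{prop:baire}
Suppose $\Src\ne\{\ast\}$ and $\mathcal P\ne\emptyset$. Take countably many
finitely verifiable properties, each of which holds for all elementary
score-based operators with the basic postulates. Then some $\vote_\alpha$ has all
these properties and is not score-based.
\end{proposition}

By Proposition~\ref{prop:real} and Theorem~\ref{thm:main}, this operator
satisfies \emph{Weak $\R$-Balance} and violates \emph{Balance}. The next result
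rules out postulates that concern only the concatenations of a fixed number of
given sequences, however they quantify over the numbers of repetitions.

\begin{proposition}
\label{prop:width}
Let $k\ge1$, $\Src=\{\ast\}$, $|\C|=2$ and $|\mathcal P|=k+1$. There is an
operator with the basic postulates such that
\begin{enumerate}
\item it is not score-based, even with real scores; and
\item for any sequences $\rho_1,\dots,\rho_k$, some elementary score-based
operator with the basic postulates agrees with it on all concatenations of copies
of $\rho_1,\dots,\rho_k$.
\end{enumerate}
\end{proposition}

\section{Related Work}
\label{sec:related}

\paragraph{Belief change.}
The closest result is Theorem~\ref{thm:sb}, and we know of no earlier
characterisation of score-based operators. \emph{Acyc} comes from \citet{dpw}.
\citet{frs} determine the logics in which revision is always representable by
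total preorders, in terms of \emph{critical loops}. The construction for
Proposition~\ref{prop:width} uses a loop of that kind, and the strategy of
exhibiting a long cycle whose proper parts are representable goes back to
\citet{ss}. The cycle condition in Proposition~\ref{prop:cycles} is the
congruence axiom of \citet{richter}. In belief merging, sums of distances are
standard examples, but the representation theorem of \citet{kp} concerns
assignments of preorders that need not be additive.

\paragraph{Scoring rules.}
\citet{young} and \citet{myerson} derive scoring rules from reinforcement and a
continuity condition, and \citet{pivato} dispenses with continuity by allowing
scores in an ordered abelian group. These results assume a form of neutrality
between the alternatives. \citet{gs03,gs10} obtain additive representations of
inference from data, with a prior term in the later paper. They start from a
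complete ranking for every input and impose a diversity condition. None of these
assumptions follows from being score-based.

\paragraph{Measurement theory.}
The case $m=0$ of \emph{Balance} is a cancellation condition in the sense of
\citet{kps} and \citet{scott}, and our use of a separating hyperplane is the
standard method there. \citet{jaffray} and \citet{fishburn} give necessary and
sufficient conditions for real additive representations on infinite sets.
Proposition~\ref{prop:real} is a result in that tradition. The additional work
here lies in the halving argument, which lets the postulate ask for no particular
rate of growth, and in the passage to integers. The latter ends with a
decomposition of the integer points of a polyhedron, familiar from the theorem of
\citet{meyer} on integer hulls.

\section{Conclusion}
\label{sec:conclusion}

\paragraph{Summary.}
Under the basic postulates, \emph{$T$-Balance} characterises a family of classes
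that runs from elementary conditioning to all elementary score-based operators.
When reliable reports act only as constraints, they can be used to recover the
most plausible worlds from the beliefs, and elementariness is no longer needed.

\paragraph{Future work.}
For non-elementary operators that give weight to reliable reports, our
characterisation quantifies over presentations. We do not know whether a suitable
presentation can be described as directly as the stable one. We have also not
treated conditioning operators that fail to be monotone, or characterised any
individual score-based operator.

\appendix
\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:hull}}

\begin{proof}
Whether $W,c\models\Phi$ depends only on the partitions of $W$ and its valuation
at $c$. This gives the ``if'' direction.

For the converse, choose for each $U\subseteq\V$ a formula $\phi_U$ whose set of
models is $U$. Let $\Psi$ be the conjunction of $\phi_{\{v_c\}}$, where $v_c$ is
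the valuation of $W$ at $c$, and all formulas $E_i(\phi_U)$ and
$\neg E_i(\phi_U)$ that hold in $W$. A partition is determined by its unions of
cells. Hence $W',c\models\Psi$ iff $W'$ has the same partitions and
$c$-valuation as $W$. If $\Z$ has no such world, then $\neg\Psi\in\thy(\Z)_c$ and
so $W\notin\mods(\thy(\Z))$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:normal}}

\begin{claim}
\label{cl:mono}
If $K^\sigma=\thy(\Z_\sigma)$ and $\Z_{\sigma\cdot\rho}\subseteq\Z_\sigma$ for
all $\sigma,\rho$, then $\Z_\sigma=\X_\sigma$ for all $\sigma$.
\end{claim}

\begin{proof}
Clearly $\Z_\sigma\subseteq\X_\sigma$. Take $W\in\X_\sigma$, and let $\tau$
consist of reliable reports specifying the valuation of $W$ at every case. By
\eqref{eq:X}, $W\in\X_{\sigma\cdot\tau}$. By Lemma~\ref{lem:hull}, some
$W'\in\Z_{\sigma\cdot\tau}$ has the same partitions as $W$. Since
$W'\in\X_{\sigma\cdot\tau}$, it also has the same valuations. So
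$W=W'\in\Z_{\sigma\cdot\tau}\subseteq\Z_\sigma$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:normal}]
1. The ``if'' directions hold because $K^\sigma=\thy(\X_\sigma)$ by
\emph{Closure}, and because $\X_\sigma$ and $\mods(B^\sigma)$ are elementary.

For ``only if'', take $T$-scores defining the operator. Choose one report of
each type, and give every report the scores of its chosen representative. The new
score function for $\sigma$ is the old score function for a sequence with the
same count vector. So the new scores define the same operator, and they select
elementary sets if the old ones did. By Claim~\ref{cl:mono}, the worlds of finite
score are exactly those in $\X_\sigma$. The sets $\Y_\sigma$ of minimisers
therefore form a presentation generated by these scores. If they are elementary,
then $\Y_\sigma=\mods(\thy(\Y_\sigma))=\mods(B^\sigma)$. Nothing here uses
integrality.

2. If $\emptyset$-scores generate $\Y$, then $r_\sigma=r_0$ on $\X_\sigma$.
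Ordering worlds by $r_0$ gives $\Y_\sigma=\min_\le\X_\sigma$, and the sets
$\X_\sigma$ are monotone by \eqref{eq:X}.

Conversely, take a conditioning operator that is monotone or elementary. Then
$\Z_\sigma=\X_\sigma$, by Claim~\ref{cl:mono} in the first case and because
$\Z_\sigma=\mods(\thy(\Z_\sigma))$ in the second. We use the construction in
Proposition~7 of \citet{sb}. Let $r_0(W)=|\{W'\mid W'\le W\}|$ for
$W\in\X_\emptyset$, and $r_0(W)=\infty$ otherwise. Let sound reports score $0$
and unsound reports $\infty$. By \eqref{eq:X}, these $\emptyset$-scores generate
the sets $\min_\le\X_\sigma$. Both translations preserve the selected sets, and
hence preserve elementariness.
\end{proof}

\subsection{Proof of Theorems~\ref{thm:main} and~\ref{thm:general}}

Fix $\Y$ and $T$. We use count vectors $x\in\N^\R$ in place of sequences. By
\eqref{eq:X}, $\X_x$ depends only on the support $A=\{t\mid x_t>0\}$, so we also
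write it as $\X_A$. Imbalance always means $T$-imbalance.

Say that a real vector $f$, indexed by $\W\times(\{0\}\cup T)$, \emph{fits} if
$f\cdot z(\kappa)\ge0$ for every comparison $\kappa$, with strict inequality when
$\kappa$ is strict. For $x\in\mathbb R^\R$ write
\[
\ell_W(x)=\sum_{t\in T}f(W,t)\,x_t,\qquad f_W(x)=f(W,0)+\ell_W(x).
\]
Then $f\cdot z(x,W,W')=f_{W'}(x)-f_W(x)$. Since $\Y_x$ is non-empty whenever
$\X_x$ is, $f$ fits if and only if
\begin{equation}
\label{eq:argmin}
\Y_x=\argmin_{W\in\X_x}f_W(x)\qquad\text{for all }x\in\N^\R.
\end{equation}

\begin{lemma}
\label{lem:fit}
$\Y$ is generated by $T$-scores iff some integer vector fits. It is generated by
real $T$-scores iff some real vector fits.
\end{lemma}

\begin{proof}
Given scores, put $f(W,0)=r_0(W)$ and $f(W,t)=d(W,t)$ for $t\in T$, replacing
infinite values by $0$. If $W\in\X_x$, all terms in $r_x(W)$ are finite, and those
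for types outside $T$ vanish. So $f_W(x)=r_x(W)$, which gives \eqref{eq:argmin}.

Conversely, let $f$ fit. The entries of each $z(\kappa)$ sum to $0$, so we may add
a large integer to every entry of $f$ and assume $f\ge0$. Let $r_0(W)=f(W,0)$ if
$W\in\X_\emptyset$, and $r_0(W)=\infty$ otherwise. Let $d(W,t)=\infty$ if reports
of type $t$ are unsound in $W$. Otherwise let $d(W,t)$ be $f(W,t)$ for $t\in T$,
and $0$ for $t\notin T$. By \eqref{eq:X}, $r_x(W)$ is finite exactly when
$W\in\X_x$, and it then equals $f_W(x)$. Now apply \eqref{eq:argmin}.
\end{proof}

The next two lemmas are stated so that they also serve for
Proposition~\ref{prop:real}. Note that \emph{$T$-Balance} implies \emph{Weak
$T$-Balance}.

\begin{lemma}
\label{lem:mid}
Assume \emph{Weak $T$-Balance}. Let $x,y\in\N^\R$ have the same support and be
congruent modulo $2$, and put $h=(x+y)/2$. If $\Y_x\cap\Y_y\ne\emptyset$, then
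$\Y_h=\Y_x\cap\Y_y$.
\end{lemma}

\begin{proof}
A list of imbalance $0$ has no strict entry, since otherwise its repetitions would
violate the postulate. We have $\X_h=\X_x=\X_y$, so $\Y_h\neq\emptyset$. Take any
$W\in\Y_x\cap\Y_y$ and any $U\in\Y_h$. The list
\[
(x,W,U),\quad(y,W,U),\quad(h,U,W),\quad(h,U,W)
\]
has imbalance $0$. Hence $U\in\Y_x\cap\Y_y$ and $W\in\Y_h$.
\end{proof}

\begin{lemma}
\label{lem:sep}
Assume \emph{Weak $T$-Balance}. Let $M$ consist of a single strict comparison or,
if \emph{$T$-Balance} holds, of all strict comparisons. Then there is a real
vector $f$ with $f\cdot z(\kappa)\ge0$ for all comparisons $\kappa$, and
$f\cdot z(\kappa)\ge1$ for all $\kappa\in M$.
\end{lemma}

\begin{proof}
If $M$ is empty, take $f=0$. Otherwise call the members of $M$ \emph{marked}.

\begin{claim}
\label{cl:halve}
There is $N>0$ such that every list with imbalance $m$ and $s$ marked entries has
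$s\le Nm$.
\end{claim}

\begin{proof}
Let the \emph{kind} of a comparison $(x,W,W')$ consist of $W$, $W'$, the support
of $x$, the residue of $x$ modulo $2$, and whether the comparison is marked. There
are finitely many kinds. Fix one comparison of each kind that occurs, and let $b$
be the sum of $\|z(\kappa)\|_1$ over these representatives.

Suppose $(x,W,W')$ and $(y,W,W')$ have the same kind. By Lemma~\ref{lem:mid}, their
\emph{midpoint} $((x+y)/2,W,W')$ is a comparison. Its $z$-vector is the average of
theirs. If they are marked, so is the midpoint: this is trivial when $M$ is a
singleton, and follows from Lemma~\ref{lem:mid} when $M$ contains all strict
comparisons.

Given a list with imbalance $m$ and $s$ marked entries, append the representative
of each kind that occurs an odd number of times. Pair off the entries within each
kind, and replace each pair by its midpoint. The new list has imbalance at most
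$(m+b)/2$ and at least $s/2$ marked entries. After $j$ such rounds, the imbalance
is at most $m/2^j+b$ and there are at least $s/2^j$ marked entries.

By the assumed postulate, there is $n\ge1$ bounding the number of marked entries
in all lists of imbalance at most $b+1$. If $m\ge1$, choose $j$ with
$m\le2^j<2m$. Then $s/2^j\le n$, so $s\le2nm$. If $m=0$ then $s=0$, as in the
proof of Lemma~\ref{lem:mid}. So $N=2n$ will do.
\end{proof}

Claim~\ref{cl:halve} says that
\[
\sum_{\kappa\in M}\lambda_\kappa\le N\Big\|\sum_\kappa\lambda_\kappa z(\kappa)\Big\|_1
\]
for all finitely supported families of weights $\lambda_\kappa\in\N$. By scaling
and continuity, it holds for non-negative real weights too. Let $Q$ be the set of
all such real combinations $\sum_\kappa\lambda_\kappa z(\kappa)$ in which the
marked weights sum to $1$. This set is non-empty and convex, and its members have
norm at least $1/N$. Its closure can therefore be strictly separated from the
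origin, giving $f$ with $f\cdot q\ge1$ for all $q\in Q$.

For marked $\kappa$ we have $z(\kappa)\in Q$, so $f\cdot z(\kappa)\ge1$. If
$\kappa'$ is unmarked, then $z(\kappa)+\lambda z(\kappa')\in Q$ for every
$\lambda\ge0$, which forces $f\cdot z(\kappa')\ge0$.
\end{proof}

It remains to pass to integers. We use two classical facts \citep[see][]{schrijver}.
The first is Dirichlet's theorem: for every real vector $u$ and $\varepsilon>0$
there are an integer $q\ge1$ and an integer vector $v$ with
$\|v-qu\|_\infty<\varepsilon$. The second is the Minkowski--Weyl theorem: a
non-empty polyhedron is the sum of a polytope and its recession cone, and a pointed
polyhedral cone is generated by its finitely many extreme rays.

\begin{lemma}
\label{lem:int}
Suppose $f$ fits and $f\cdot z(\kappa)\ge1$ for every strict comparison $\kappa$.
Then some integer vector fits.
\end{lemma}

\begin{proof}
Fix $A\subseteq\R$ and $W\in\X_A$. Regard $\mathbb R^A$ as the subspace of vectors
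in $\mathbb R^\R$ that vanish outside $A$, and define
\begin{align*}
P&=\{x\in\mathbb R^A\mid x_t\ge1\text{ for }t\in A,\
f_W(x)\le f_U(x)\text{ for }U\in\X_A\},\\
C&=\{u\in\mathbb R^A\mid u_t\ge0\text{ for }t\in A,\
\ell_W(u)\le\ell_U(u)\text{ for }U\in\X_A\}.
\end{align*}
By \eqref{eq:argmin}, the integer points of $P$ are exactly the count vectors $x$
with support $A$ and $W\in\Y_x$. The cone $C$ is pointed, and it is the recession
cone of $P$ when $P\ne\emptyset$.

\begin{claim}
\label{cl:ray}
Every extreme ray of $C$ contains a non-zero integer vector.
\end{claim}

\begin{proof}
Let $u$ generate an extreme ray, scaled so that its non-zero entries are at least
$1$. Put
\[
I=\{U\in\X_A\mid\ell_U(u)=\ell_W(u)\}.
\]
Apply Dirichlet's theorem to $u$ with $\varepsilon<1$. The resulting integer
vector $v$ is non-negative and has the same support as $u$. For $U,U'\in I$ the
linear function $\ell_U-\ell_{U'}$ vanishes at $qu$. Taking $\varepsilon$ small
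enough, we therefore have
\begin{equation}
\label{eq:small}
|\ell_U(v)-\ell_{U'}(v)|<1\qquad(U,U'\in I).
\end{equation}
It suffices to show that $\ell_U(v)$ is the same for all $U\in I$. In that case
every constraint of $C$ that is tight at $u$ is tight at $v$. Hence
$u\pm\eta v\in C$ for small $\eta>0$, and extremality makes $v$ a positive
multiple of $u$.

Suppose, then, that these values are not all equal. There is $\delta>0$ such that
each $U\in I$ has some $U'\in I$ with $|\ell_U(v)-\ell_{U'}(v)|\ge\delta$. For
$\lambda\ge0$ let $y_\lambda=\mathbf 1_A+\lfloor\lambda u\rfloor$, where
$\mathbf 1_A$ is the indicator vector of $A$ and rounding is coordinate-wise. As
$y_\lambda-\lambda u$ is bounded, there is $D$, independent of $\lambda$, with
\[
|f_U(y_\lambda)-f_{U'}(y_\lambda)|\le D\qquad(U,U'\in I).
\]
Fix an integer $L>D/\delta$, and consider the integer points
\[
x^j=y_\lambda+jv\qquad(-L\le j\le L).
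\]
For large $\lambda$ they are all count vectors with support $A$, since $u$ and $v$
have the same support. Also, for $U\in\X_A\setminus I$ we have
$\ell_U(u)>\ell_W(u)$, so $f_U(x^j)-f_W(x^j)\to\infty$ as $\lambda\to\infty$. We
may thus fix $\lambda$ so large that, in addition, $\Y_{x^j}\subseteq I$ for
every $j$.

Let $x$ and $x'=x\pm v$ be adjacent points among the $x^j$, and take $U\in\Y_x$
and $U'\in\Y_{x'}$. Since $f_U(x)\le f_{U'}(x)$, \eqref{eq:small} gives
$f_U(x')-f_{U'}(x')<1$. By the hypothesis of the lemma, the comparison
$(x',U',U)$ is not strict, i.e.\ $U\in\Y_{x'}$. This applies in both directions,
so all the sets $\Y_{x^j}$ are equal.

Take $U$ in this common non-empty set, and $U'\in I$ with
$|\ell_U(v)-\ell_{U'}(v)|\ge\delta$. For one of $j=L$ and $j=-L$ we get
\[
f_U(x^j)-f_{U'}(x^j)\ge L\delta-D>0,
\]
which contradicts $U\in\Y_{x^j}$.
\end{proof}

Suppose $P\ne\emptyset$. By Claim~\ref{cl:ray}, $C$ is generated by integer vectors
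$u^1,\dots,u^k$ (possibly $k=0$), and $P=P_0+C$ for a polytope $P_0$. Write an
integer point of $P$ as $x=p+\sum_j\mu_ju^j$, with $p\in P_0$ and $\mu_j\ge0$. Then
\[
x=y+\sum_j\lfloor\mu_j\rfloor u^j,
\]
where $y$ is an integer point of the bounded set
$P_0+\sum_j[0,1]u^j\subseteq P$. There are only finitely many such $y$. For
$U\in\X_A$, the map $x\mapsto z(x,W,U)$ is affine with integer coefficients.
Writing $z'_U$ for its linear part, we obtain
\[
z(x,W,U)=z(y,W,U)+\sum_j\lfloor\mu_j\rfloor\,z'_U(u^j).
\]
Here $f\cdot z(y,W,U)\ge0$ because $y\in P$, and
$f\cdot z'_U(u^j)=\ell_U(u^j)-\ell_W(u^j)\ge0$ because $u^j\in C$.

Now let $A$, $W$ and $U$ vary. We have found a finite set $H$ of integer vectors,
with $f\cdot h\ge0$ for all $h\in H$, such that the $z$-vector of every comparison
is a sum of members of $H$, with repetitions allowed. Consider the subspace
\[
\{g\mid g\cdot h=0\text{ for all $h\in H$ with }f\cdot h=0\}.
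\]
It contains $f$ and is defined by integer equations, so its rational points are
dense in it. A rational point $g$ close enough to $f$ satisfies $g\cdot h>0$ for
each of the finitely many $h\in H$ with $f\cdot h>0$. Clearing denominators, we may
assume that $g$ is an integer vector. Both $f$ and $g$ are non-negative on $H$, and
they vanish on the same members of $H$. They therefore have the same sign on every
sum of members of $H$, and so $g$ fits.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
(1)$\Rightarrow$(2): By Lemma~\ref{lem:fit}, some integer vector $f$ fits. Then
$f\cdot z(\kappa)\ge1$ for strict $\kappa$. If a list $\kappa_1,\dots,\kappa_k$ has
$s$ strict entries and imbalance $m$, it follows that
\[
s\le f\cdot\big(z(\kappa_1)+\dots+z(\kappa_k)\big)\le\|f\|_\infty\,m.
\]
(2)$\Rightarrow$(3) is immediate. For (3)$\Rightarrow$(1), apply
Lemma~\ref{lem:sep} to the set of all strict comparisons, then
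Lemma~\ref{lem:int}, then Lemma~\ref{lem:fit}. The final statement of the theorem,
and Theorem~\ref{thm:main}, follow by Lemma~\ref{lem:normal}.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:cycles}}

\begin{proof}
A cycle has $\emptyset$-imbalance $0$, so under \emph{$\emptyset$-Balance} it has no
strict entry. Conversely, suppose no cycle has a strict entry. View a list of
imbalance $m$ as a directed multigraph on $\W$, with an edge from $W$ to $W'$ for
each entry $(\sigma,W,W')$. Delete cycles, including loops, until none remain. This
changes neither the imbalance nor the number of strict entries. Number the worlds
by $\nu:\W\to\{1,\dots,|\W|\}$ so that $\nu$ increases along each remaining edge.
The number of remaining edges is at most the sum of $\nu(W')-\nu(W)$ over them,
which is at most $|\W|m$. So \emph{$\emptyset$-Balance} holds.

For the second statement we use an argument from the proof of
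Theorem~\ref{thm:sb} in \citet{sb}. Take a cycle
$(\sigma_0,W_0,W_1),\dots,(\sigma_n,W_n,W_0)$ in the full presentation. We have
$W_{j+1}\in\X_{\sigma_j}\cap\Y_{\sigma_{j+1}}$ for $j<n$, and
$W_0\in\X_{\sigma_n}\cap\Y_{\sigma_0}$. By \emph{Acyc},
$\X_{\sigma_0}\cap\Y_{\sigma_n}\ne\emptyset$. Two applications of
\emph{Inclusion-vacuity}, with \emph{Rearrangement}, give
\[
W_0\in\Y_{\sigma_0}\cap\X_{\sigma_n}=\Y_{\sigma_0\cdot\sigma_n}
=\Y_{\sigma_n}\cap\X_{\sigma_0}.
\]
So the last entry is not strict. Rotating the cycle gives the same conclusion for
every entry.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:real}}

\begin{proof}
By Lemma~\ref{lem:fit}, we must show that some real vector fits iff \emph{Weak
$T$-Balance} holds.

``only if'': Let $f$ fit, and let a strict comparison $\kappa$ occur $s$ times in a
list of imbalance at most $m$. Then $s\,(f\cdot z(\kappa))\le\|f\|_\infty m$. As
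$f\cdot z(\kappa)>0$, this bounds $s$.

``if'': Enumerate the strict comparisons as $\kappa_1,\kappa_2,\dots$; there are at
most countably many. Let $f^j$ be given by Lemma~\ref{lem:sep} for
$M=\{\kappa_j\}$. Each $f^j$ is non-zero, and the convergent sum
$\sum_j2^{-j}f^j/\|f^j\|_\infty$ fits. If there are no strict comparisons, the zero
vector fits.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:stable}}

\begin{proof}
``if'': By Theorem~\ref{thm:general}, the stable presentation is generated by
$T$-scores. Apply Lemma~\ref{lem:normal}.

``only if'': By Lemma~\ref{lem:normal}, some presentation $\Y$ is generated by
$T$-scores. We show that $\Y_\sigma$ is the set of worlds stable for $\sigma$.
\emph{Witness} then follows from $B^\sigma=\thy(\Y_\sigma)$, and
\emph{$T$-Balance} follows from Theorem~\ref{thm:general}.

For a sequence $\tau$ of reliable reports, let $[\tau]$ be the set of worlds of
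which it is a confirmation. By \eqref{eq:X},
$\X_{\sigma\cdot\tau}=\X_\sigma\cap[\tau]$. On this set
$r_{\sigma\cdot\tau}=r_\sigma$, since no type in $\tau$ belongs to $T$. Hence
\begin{equation}
\label{eq:confirm}
\Y_{\sigma\cdot\tau}=\Y_\sigma\cap[\tau]\qquad\text{whenever }
\Y_\sigma\cap[\tau]\ne\emptyset.
\end{equation}
It follows at once that every world in $\Y_\sigma$ is stable.

Conversely, let $W$ be stable. List the cases as $c_1,\dots,c_n$, and let $\tau_k$
be a confirmation of $W$ which specifies its valuations at $c_1,\dots,c_k$ and
contains no other reports. We prove by induction on $k=1,\dots,n$ that
$\Y_\sigma\cap[\tau_k]$ contains a world with the same partitions as $W$. We have
$\Y_{\sigma\cdot\tau_{k-1}}=\Y_\sigma\cap[\tau_{k-1}]$. This is trivial for $k=1$,
as $\tau_0$ is empty, and otherwise follows from the induction hypothesis and
\eqref{eq:confirm}. By stability, $W\in\mods(\thy(\Y_{\sigma\cdot\tau_{k-1}}))$.
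Lemma~\ref{lem:hull}, applied at $c_k$, now supplies the required world. For $k=n$
that world is $W$ itself, so $W\in\Y_\sigma$.

The statement about conditioning is the case $T=\emptyset$, by
Lemma~\ref{lem:normal} and Proposition~\ref{prop:cycles}.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:baire}}

\begin{proof}
Let $\alpha>0$ be rational with odd denominator. Then $\alpha n_b\ne n_a+1/2$ for
all $n_a,n_b\in\N$. So on any finite set of sequences, $\vote_\beta$ agrees with
$\vote_\alpha$ for all $\beta$ sufficiently close to $\alpha$. By
Example~\ref{ex:vote}, $\vote_\alpha$ has each of the given properties. Each
property therefore holds for all $\vote_\beta$ with $\beta$ in some neighbourhood
of $\alpha$. Since these $\alpha$ are dense, each property holds on a dense open
set of parameters in $(0,\infty)$. By the Baire category theorem, there are
uncountably many $\beta$ for which $\vote_\beta$ has all the properties.

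Distinct parameters give distinct operators. Indeed, if $\beta<\gamma$, choose
$n_a,n_b$ with $\beta n_b<n_a+1/2<\gamma n_b$. After $n_a$ copies of $a$ and $n_b$
copies of $b$, both positive and negative worlds are possible (take
$\Pi_i=\{\V\}$). Then $\vote_\beta$ selects the positive ones and $\vote_\gamma$
the negative ones.

By Lemma~\ref{lem:normal}, a score-based operator with the basic postulates is
determined by a finite table with entries in $\N\cup\{\infty\}$. There are only
countably many such tables, so one of our uncountably many operators is not
score-based.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:width}}

\begin{proof}
Let $\C=\{c_1,c_2\}$ and $n=2^{k+1}\ge4$, and identify $\V$ with the integers modulo
$n$. A world is then a pair of valuations. Put $K^\sigma=\cn(G^\sigma)$, so that
each $\X_\sigma$ is a product $A_1\times A_2$ of subsets of $\V$. Define a
\emph{ring} of $2n$ worlds, indexed modulo $2n$, by
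\[
W_{2j}=(j,j),\qquad W_{2j+1}=(j,j+1).
\]
Call the sets $\{W_j,W_{j+1}\}$ \emph{edges}. Each row and each column of
$\V\times\V$ meets the ring in an edge, and no two rows meet it in the same pair of
columns. So the non-empty products contained in the ring are exactly its singletons
and its edges.

Enumerate the worlds outside the ring as $U_0,\dots,U_{L-1}$, and let $t$ be the
type of the report $e=\tuple{\ast,c_1,\top}$. Set $B^\sigma=\thy(\Y_\sigma)$, where
$\Y_\sigma$ is defined as follows.
\begin{itemize}
\item If $\X_\sigma$ contains some $U_l$, select the one with least index.
\item If $\X_\sigma=\{W_j,W_{j+1}\}$, select $W_{j+1}$ when $\sigma$ contains a
report of type $t$, and $W_j$ when it does not.
\item Otherwise $|\X_\sigma|\le1$, and we put $\Y_\sigma=\X_\sigma$.
\end{itemize}
The set $\Y_\sigma\subseteq\X_\sigma$ depends only on the count vector and is
non-empty whenever $\X_\sigma$ is, so the basic postulates hold. Sets with at most
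one world are elementary by Lemma~\ref{lem:hull}. Hence $\Y$ is the full
presentation, and it is the only presentation.

1. For each $j$, let $\sigma_j$ consist of two reports, one for each case, with
$\X_{\sigma_j}=\{W_j,W_{j+1}\}$. Neither report has type $t$, as $n\ge4$. The $4n$
comparisons
\[
(\sigma_j,W_j,W_{j+1}),\qquad(\sigma_j\cdot e,W_{j+1},W_j)\qquad(0\le j<2n)
\]
are all strict. With $T=\R$, the two $z$-vectors for $j$ add up to the vector with
$1$ at $(W_j,t)$, $-1$ at $(W_{j+1},t)$ and $0$ elsewhere. These sums cancel around
the ring, so the list has imbalance $0$. Its repetitions violate \emph{Weak
$\R$-Balance}. By Proposition~\ref{prop:real} and Lemma~\ref{lem:normal}, no real
scores define the operator.

2. By \eqref{eq:X}, the concatenations of copies of $\rho_1,\dots,\rho_k$ give at
most $2^k<2n$ distinct sets $\X_\sigma$. Some edge is therefore not among them.
Shift the indices of the ring so that this edge is $\{W_{2n-1},W_0\}$. For
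$0\le l<L$ and $0\le j<2n$, define
\[
r_0(U_l)=l,\qquad r_0(W_j)=L+j,\qquad d(W_j,t)=2(2n-j).
\]
All remaining values of $d$ are $0$ for sound reports and $\infty$ for unsound ones.

Suppose $\sigma$ has $s$ reports of type $t$. A possible world $U_l$ scores $l<L$,
and a possible world $W_j$ scores $L+j+2s(2n-j)\ge L$. The latter expression is
strictly increasing in $j$ if $s=0$, and strictly decreasing if $s\ge1$. There is
thus a unique minimiser whenever $\X_\sigma\ne\emptyset$, so these scores define an
elementary score-based operator with the basic postulates. Its set of minimisers is
$\Y_\sigma$ unless $\X_\sigma=\{W_{2n-1},W_0\}$. In particular, it agrees with our
operator on all the required concatenations.
\end{proof}

\end{document}
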